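# SWM CONTRASTS FOR DEPENDENT AND NOISY SOURCES: NO MIXING MAXIMA UP TO THE THRESHOLD √2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The support width measure (SWM) gives a contrast without mixing local maxima when widths add exactly, as they do for independent bounded sources. We only assume that they add up to a factor γ, which allows for dependence and bounded noise. For every γ < √2 and any number of sources, we build blindly an SWM contrast in which each local maximum is dominated by one source and every source occurs. The constant √2 is sharp. From widths alone, polynomially many convex problems suffice to extract one source when γ < √2, and to separate all sources when γ ≤ 1.05. In the latter case the residual interference is dimension-free and optimal to first order in γ − 1.

## 1. INTRODUCTION

In blind source separation (BSS), one observes $n\ge2$ mixtures of $n$ unknown sources and looks for outputs $y$ that reproduce them:

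$$\mathbf x=\mathbf A\mathbf s,\qquad y=\mathbf b^T\mathbf x=\mathbf w^T\mathbf s,\qquad \mathbf w=\mathbf A^T\mathbf b. \tag{1}$$

The matrix $\mathbf A$ is invertible and unknown, and the sources are bounded and non-constant. Let $R(\mathbf w)\doteq\|\Omega_y\|=\operatorname{ess\,sup}y-\operatorname{ess\,inf}y$ be the support width of the output. We scale each source to unit width, and denote by $\kappa$ the resulting condition number of $\mathbf A$. For independent sources,

$$R(\mathbf w)=\|\mathbf w\|_1 . \tag{2}$$

In [1], following Pham [2], Vrins, Verleysen and Jutten deduced from (2) that every local maximum of $-R$ over unit-variance outputs is a source (see also [3]). Pham and Vrins [4] extended this to simultaneous separation. Bounded component analysis [5, 6] replaces independence by a product assumption on the support, and the absence of spurious optima in that setting is proved in [7]. These guarantees all rest on the exact identity (2).

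Beyond (2), determinant criteria identify sufficiently scattered sources [8], and their non-negative counterpart is stable under noise [9]. These results concern global optima of non-convex problems. The polynomial algorithm of [10] tolerates outliers, but needs a law close to a uniform one in total variation.

In this paper, (2) is only required up to a constant factor. We know of no earlier guarantee on local maxima, or on polynomial complexity, under this assumption.

Several of the tools are borrowed. Linearly anchored convex costs come from blind equalization [11, 12]. Waiting for a Gaussian vector to favour one component is a device from tensor decomposition [13]. Filtering candidates by convex tests is in the spirit of [14], and Lemma 4 adapts Khachiyan's rounding method [15]. The condition $\gamma^2<2$ corresponds to the constant 2 in the Amir–Cambern theorem on isomorphisms of spaces of continuous functions [16, 17].

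Section 2 determines what remains of the theorem of [1] for the original contrast. Section 3 builds a contrast without mixing maxima. Section 4 dispenses with second-order statistics, and Section 5 proves sharpness.

## 2. SUPPORT WIDTH OF DEPENDENT MIXTURES

### 2.1. Nearly additive sources

**Definition 1 (γ-additive sources)** *The sources are γ-additive, with $\gamma\ge1$, if for all $\mathbf w$*

$$\|\mathbf w\|_1/\gamma\ \le\ R(\mathbf w)\ \le\ \|\mathbf w\|_1 . \tag{3}$$

The upper bound always holds, because $R$ is a seminorm. From now on, (3) is assumed for a known γ.

Condition (3) holds whenever the convex hull of the support contains a translate of the bounding box shrunk by the factor γ. It also covers noise. Let $\mathbf s=\mathbf s^0+\boldsymbol\nu$, where the $s_i^0$ are independent and $\|\Omega_{\nu_i}\|\le\beta\|\Omega_{s_i^0}\|$ with $\beta<1$. The $\nu_i$ may depend on each other.

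- If $\boldsymbol\nu$ is independent of $\mathbf s^0$, it cannot decrease widths, and $\gamma=1+\beta$ is valid. Then $\gamma<\sqrt2$ allows $\beta=0.41$.
- For arbitrary $\boldsymbol\nu$, the triangle inequality gives $\gamma=(1+\beta)/(1-\beta)$. Then $\gamma<\sqrt2$ allows $\beta=0.17$.

Exact separation is in general impossible when $\gamma>1$ (Proposition 2). We therefore use the peak distortion familiar from equalization.

**Definition 2 (Distortion)** *Let*

$$D_j(\mathbf w)\doteq\sum_{l\ne j}|w_l|\,/\,|w_j| , \tag{4}$$

*with $D_j=\infty$ if $w_j=0$. Source $j$ dominates the output if $D_j(\mathbf w)<1$. An output that no source dominates is mixing.*

At most one source dominates a given output, and $D_j=0$ means exact extraction.

### 2.2. The original contrast

Let $\boldsymbol\Sigma$ be the covariance of $\mathbf s$, which is positive definite by (3). The angle between two outputs is the arccosine of their correlation.

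**Theorem 1** *Let $0<\alpha<\pi/2$. Suppose that the unit-variance output $y$ maximizes $-R$ among the unit-variance outputs within angle α of it. Then, for some $j$, the angle $\theta=\arccos|\mathrm{corr}(y,s_j)|$ satisfies*

$$\tan\theta\ \tan\frac{\min(\alpha,\theta)}2\ \le\ \gamma-1 . \tag{5}$$

Proof: Since $1=\mathbf w^T\boldsymbol\Sigma\mathbf w\le\|\mathbf w\|_1\|\boldsymbol\Sigma\mathbf w\|_\infty$, there is a $j$ for which $\mathbf p=\mathbf e_j/(\boldsymbol\Sigma\mathbf w)_j$ satisfies $R(\mathbf p)\le\|\mathbf w\|_1\le\gamma R(\mathbf w)$. As $\mathbf p^T\boldsymbol\Sigma\mathbf w=1$, we have $\mathbf p=\mathbf w+\tan\theta\,\mathbf q$, where $\mathbf q$ is a unit-variance output uncorrelated with $y$.

Assume $\theta>0$ and put $\phi=\min(\alpha,\theta)$. The point $\mathbf w+\tan\phi\,\mathbf q$ lies between $\mathbf w$ and $\mathbf p$. Optimality of $\mathbf w$ and convexity of $R$ give

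$$R(\mathbf w)\le R(\cos\phi\,\mathbf w+\sin\phi\,\mathbf q)\le R(\mathbf w)\big(\cos\phi+(\gamma-1)\sin\phi\cot\theta\big),$$

which rearranges to (5). ∎

For $\gamma=1$, (5) forces $\theta=0$ however small α is. This is Proposition 2 of [1].

For $1<\gamma\le\sqrt2$, (5) is attained. Take $\mathbf s$ proportional to $\mathbf s^0+\beta(u_1+u_2,\,u_1-u_2)$, where $s_1^0,s_2^0,u_1,u_2$ are i.i.d. uniform. These sources are uncorrelated, $R$ is proportional to $\|\mathbf w\|_1+2\beta\|\mathbf w\|_\infty$, and $\gamma=(1+2\beta)/(1+\beta)$. At an angle $|\phi|\le\pi/4$ from the equal mixture, $R$ is proportional to $\cos\phi+(\gamma-1)|\sin\phi|$. The equal mixture is therefore a strict local maximum of $-R$, and it is optimal up to $\alpha=2\arctan(\gamma-1)$.

Arbitrarily weak independent noise thus creates mixing maxima, and the contrast has to be modified.

## 3. ANCHORED SWM CONTRASTS

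Optimizing over the scale of $\mathbf w$ shows that the criterion of [1] amounts to maximizing $2N(\mathbf w)-R(\mathbf w)^2$ without constraint, where $N$ is the standard deviation of the output. We keep this form and replace $N$ by a piecewise linear gain.

### 3.1. A contrast without mixing maxima

Let $R^*(\mathbf c)=\max\{\mathbf c^T\mathbf w:R(\mathbf w)\le1\}$ be the dual norm. By (3),

$$\|\mathbf c\|_\infty\le R^*(\mathbf c)\le\gamma\|\mathbf c\|_\infty . \tag{6}$$

We write everything in source coordinates, but all procedures are blind. They store an output $\mathbf w$ as $\mathbf b$ and a dual vector $\mathbf c$ as $\mathbf{Ac}$, and $\mathbf c^T\mathbf w=(\mathbf{Ac})^T\mathbf b$.

Throughout Sections 3 and 4, $\gamma<\sqrt2$. Choose $\eta>0$ and define ρ so that

$$\gamma\big(1+(1+\sqrt2)\eta\big)<\sqrt2,\qquad \rho\doteq\frac{\gamma^2-1}{1-\eta\gamma^2}. \tag{7}$$

Then $\gamma^2(1+\eta)<2$, and hence $0\le\rho<1$.

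**Definition 3 (Anchors)** *An anchor is a vector $\mathbf c$ with $R^*(\mathbf c)=1$, so that $1/\gamma\le\|\mathbf c\|_\infty\le1$. A list $\mathcal L$ is a finite set of anchors closed under change of sign.*

- *An index $j$ is a peak of $\mathbf c$ if $|c_j|=\|\mathbf c\|_\infty$, and is heavy for $\mathbf c$ if $|c_j|\ge(1-2\eta)\|\mathbf c\|_\infty$.*
- *A non-zero vector $\mathbf c$ is $r$-pure for $j$ if $|c_l|\le r|c_j|$ for all $l\ne j$.*
- *The list covers $j$ if it contains an anchor that is η-pure for $j$.*

A list may contain many anchors that are far from pure, and we are not told which ones. We attach to each $\mathbf c\in\mathcal L$ the anchors close to its ray, and the smallest gain among them:

$$\mathcal A(\mathbf c)\doteq\Big\{\mathbf a\in\mathcal L:\ \min_{t\ge0}R^*(\mathbf a-t\mathbf c)\le\tfrac1{\sqrt2}\Big\},\qquad N_{\mathbf c}(\mathbf w)\doteq\min_{\mathbf a\in\mathcal A(\mathbf c)}\mathbf a^T\mathbf w . \tag{8}$$

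The anchor $\mathbf c$ is *accepted* if $\max\{N_{\mathbf c}(\mathbf w):R(\mathbf w)\le1\}\ge1/\gamma$. The contrasts are

$$\mathcal C_{\mathbf c}(\mathbf w)\doteq2N_{\mathbf c}(\mathbf w)-R(\mathbf w)^2,\qquad \mathcal C(\mathbf w)\doteq\max_{\mathbf c\text{ accepted}}\mathcal C_{\mathbf c}(\mathbf w). \tag{9}$$

Each $\mathcal C_{\mathbf c}$ is concave on $\mathbb R^n$.

A *width problem* is the maximization of a minimum of linear forms over $\{R\le1\}$, possibly under one more linear constraint. Computing $R^*$ and testing acceptance are width problems. So is the test in (8), since by duality the minimum over $t$ equals $\max\{\mathbf a^T\mathbf w:R(\mathbf w)\le1,\ \mathbf c^T\mathbf w\le0\}$. These problems are convex, and the ellipsoid method solves them to any prescribed accuracy with polynomially many width evaluations [18]. We treat them as solved exactly. The *cost* of a procedure counts width problems, width evaluations, random draws and real arithmetic operations.

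**Lemma 1** *Let $\mathbf c\in\mathcal L$.*

*(i) If $\mathbf c$ is η-pure for $j$, then $N_{\mathbf c}(\mathrm{sign}(c_j)\mathbf e_j)\ge1/\gamma$. In particular, $\mathbf c$ is accepted.*

*(ii) If $j$ is covered and is heavy for $\mathbf c$, then every $\mathbf w\ne0$ with $N_{\mathbf c}(\mathbf w)\ge R(\mathbf w)/\gamma$ has $D_j(\mathbf w)\le\rho$.*

*(iii) If $\mathcal C_{\mathbf c}(\mathbf w)\ge\gamma^{-2}$, then $\mathbf w\ne0$ and $N_{\mathbf c}(\mathbf w)\ge R(\mathbf w)/\gamma$. If $\mathbf c$ is accepted, this applies to every local maximum of $\mathcal C_{\mathbf c}$.*

Proof: (i) By symmetry assume $c_j>0$. Let $\mathbf a\in\mathcal A(\mathbf c)$. By (6), $\|\mathbf a-t\mathbf c\|_\infty\le1/\sqrt2$ for some $t\ge0$. Hence $tc_j\le1+1/\sqrt2$, and for $l\ne j$, by (7),

$$|a_l|\le\tfrac1{\sqrt2}+\eta\big(1+\tfrac1{\sqrt2}\big)<1/\gamma .$$

As $\|\mathbf a\|_\infty\ge1/\gamma$, we get $|a_j|\ge1/\gamma$. Moreover $a_j\ge-1/\sqrt2>-1/\gamma$, so $a_j\ge1/\gamma$.

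(ii) Take $\mathbf a\in\mathcal L$ that is η-pure for $j$, with $a_jc_j>0$, and put $t=|a_j|/(2\|\mathbf c\|_\infty)$. Every coordinate of $\mathbf a-t\mathbf c$ has modulus at most $(\frac12+\eta)|a_j|$. This follows from heaviness for coordinate $j$, and from purity for the others. Thus $R^*(\mathbf a-t\mathbf c)\le\gamma(\frac12+\eta)<1/\sqrt2$, and $\mathbf a\in\mathcal A(\mathbf c)$. With $z=\sum_{l\ne j}|w_l|$,

$$|w_j|+\eta z\ \ge\ \mathbf a^T\mathbf w\ \ge\ R(\mathbf w)/\gamma\ \ge\ (|w_j|+z)/\gamma^2 .$$

This gives $z\le\rho|w_j|$.

(iii) We have $\mathcal C_{\mathbf c}(0)=0$, and $2N_{\mathbf c}\ge R^2+\gamma^{-2}\ge2R/\gamma$ at $\mathbf w$. If $\mathbf v$ witnesses acceptance, then $\mathcal C_{\mathbf c}(\mathbf v/\gamma)\ge\gamma^{-2}$. Local maxima of a concave function are global. ∎

**Theorem 2 (No mixing maxima)** *Let $\gamma<\sqrt2$ and let $\mathcal L$ cover all sources. Every local maximum of $\mathcal C$ satisfies $D_j\le\rho<1$ for some $j$. Conversely, for every $j$, some local maximum satisfies $D_j\le\rho$.*

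Proof: Let $K=\{\mathcal C\ge\gamma^{-2}\}$. It is compact because $N_{\mathbf c}\le R$, and it does not contain 0. Every anchor has a heavy index, namely a peak. By Lemma 1(ii) and (iii), $K$ is therefore the union of the disjoint compact sets $K_j=K\cap\{D_j\le\rho\}$.

Let $\mathbf w$ be a local maximum of $\mathcal C$, and let $\mathbf c$ attain the maximum in (9) at $\mathbf w$. Near $\mathbf w$ we have $\mathcal C_{\mathbf c}\le\mathcal C\le\mathcal C_{\mathbf c}(\mathbf w)$. So $\mathbf w$ is a local maximum of $\mathcal C_{\mathbf c}$, and $\mathbf w\in K$ by Lemma 1(iii).

Conversely, $\mathbf e_j/\gamma\in K_j$ by Lemma 1(i). A maximizer of $\mathcal C$ on $K_j$ has a neighbourhood that misses the other $K_l$. Since $\mathcal C<\gamma^{-2}$ outside $K$, it is a local maximum of $\mathcal C$. ∎

For $\gamma=1$ we have $\rho=0$, so extraction is exact, as in [1].

### 3.2. Random anchors

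A covering list can be drawn at random. Put $\lambda=\sqrt{2\log4n}$. By the union bound, any centred Gaussian vector $\mathbf g\in\mathbb R^n$ with variances at most $\sigma^2$ satisfies

$$P(\|\mathbf g\|_\infty\le\sigma\lambda)\ge1/2 . \tag{10}$$

**Lemma 2** *Let $\mathbf g\sim\mathcal N(0,\mathbf H^{-1})$ have variances at most $\sigma^2$, and let $\mathbf h\in\mathbb R^n$ and $\tau>0$. With probability at least $\frac12(4n)^{-\sigma^2\mathbf h^T\mathbf H\mathbf h/\tau^2}$, a positive multiple of $\mathbf g$ lies within τ of $\mathbf h$ in the sup norm.*

Proof: Let $E=[-\sigma\lambda,\sigma\lambda]^n$ and $\mathbf m=(\sigma\lambda/\tau)\mathbf h$. A change of variables and the symmetry of $E$ give

$$P(\mathbf g\in\mathbf m+E)=e^{-\mathbf m^T\mathbf H\mathbf m/2}\,\mathbb E\big[\cosh(\mathbf m^T\mathbf H\mathbf g)\,1_E(\mathbf g)\big]\ge\tfrac12e^{-\mathbf m^T\mathbf H\mathbf m/2}.$$

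On this event, $\tau\mathbf g/(\sigma\lambda)$ is the required multiple. ∎

**Corollary 1** *Let $\chi=\max_l\Sigma_{ll}\cdot\max_j(\boldsymbol\Sigma^{-1})_{jj}$. Draw at least $2(4n)^{4\chi/\eta^2}\log(n/\delta)$ centred Gaussian vectors in sensor space, with the covariance of $\mathbf x$. Normalize them to anchors and add their opposites. With probability at least $1-\delta$, the conclusions of Theorem 2 hold.*

Proof: Apply Lemma 2 with $\mathbf H=\boldsymbol\Sigma^{-1}$, $\mathbf h=\mathbf e_j$ and $\tau=\eta/2$. A vector within $\eta/2$ of $\mathbf e_j$ is η-pure for $j$. A union bound over $j$ shows that all sources are covered with probability at least $1-\delta$. ∎

For fixed γ and bounded χ, the contrast $\mathcal C$ is thus built at polynomial cost. Uncorrelated sources with equal ratios of width to standard deviation have $\chi=1$.

## 4. EXTENSION TO WIDTH-ONLY SEPARATION

Condition (3) does not control χ. In this section the covariance is not used, and the law of the anchors is learned from the widths.

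### 4.1. Choice of the Gaussian law

**Lemma 3** *Suppose that, for each $j$, row $j$ of $\mathbf W$ has unit width and $D_j\le r<1$. Then $\mathbf W$ is invertible and $\|\mathbf W^{-1}\|_{\infty\to\infty}\le(1+r)/(1-r)$. Column $\mathbf h^j$ of $\mathbf W^{-1}$ is $r$-pure for $j$, and $\|\mathbf h^j\|_\infty\ge1/\gamma$.*

Proof: Each row has $\ell_1$ norm in $[1,\gamma]$, so $|W_{ll}|\ge1/(1+r)$. At a peak $l$ of any vector $\mathbf h$, we have $|(\mathbf{Wh})_l|\ge(1-r)|W_{ll}|\,\|\mathbf h\|_\infty$. This proves the first claim. For $l\ne j$, the equation $(\mathbf W\mathbf h^j)_l=0$ gives $|h^j_l|\le r\|\mathbf h^j\|_\infty$, whence purity. Finally, $1=(\mathbf W\mathbf h^j)_j\le\gamma\|\mathbf h^j\|_\infty$. ∎

Let $\mathcal V$ be a family of at most $n$ outputs of unit width. Let $S$ be the set of $j$ for which some $\mathbf v^j\in\mathcal V$ has $D_j(\mathbf v^j)\le1/8$, and let $T$ be its complement. We call $|T|$ the *defect* of $\mathcal V$.

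For the analysis only, let $\mathbf W$ have rows $\mathbf v^j$ for $j\in S$ and $\mathbf e_j$ for $j\in T$, and let $\mathbf h^j$ be the columns of $\mathbf W^{-1}$. The next lemma makes most $\mathbf h^j$ likely to be drawn, with a number of exceptions proportional to the defect.

**Lemma 4** *Given $\mathcal V$ and a real $d\in[1,n]$ with $|T|\le d$, one can compute a positive definite $\mathbf H$, at cost polynomial in $n$, $\log\kappa$ and $\log(1/\delta)$, such that:*

*(i) with probability at least $1-\delta$, $(\mathbf H^{-1})_{ll}\le4e^{10}$ for all $l$;*

*(ii) for every $q>0$, fewer than $d/q$ indices $j$ have $(\mathbf h^j)^T\mathbf H\mathbf h^j>1+12q$.*

Proof: Set $\mathbf H=\sum_{\mathbf v\in\mathcal V}\mathbf v\mathbf v^T+\mathbf G$. Initially $\mathbf G=\frac1n\sum_i\mathbf u^i(\mathbf u^i)^T$, where $\mathbf u^i$ represents the sensor signal $x_i$ scaled to unit width. Let $p=\frac12P(\mathcal N(0,1)\ge3\lambda)$, so that $1/p=n^{O(1)}$.

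At stage $k$, draw $\lceil p^{-1}\log(2k^2/\delta)\rceil$ vectors $\mathbf g\sim\mathcal N(0,\mathbf H^{-1})$. For each one, compute a maximizer $\mathbf u$ of $\mathbf g^T\mathbf u$ over $R(\mathbf u)\le1$. If one of these has $\mathbf u^T\mathbf H^{-1}\mathbf u\ge e^{10}$, update

$$\mathbf G\leftarrow\big(1-\tfrac1{2d}\big)\mathbf G+\mathbf u\mathbf u^T \tag{11}$$

and go to the next stage. Otherwise stop.

*Claim (i).* Let $\sigma^2=(\mathbf H^{-1})_{ii}$ be the largest variance at some stage. Write $\mathbf g=\xi\,\mathbf H^{-1}\mathbf e_i/\sigma+\mathbf g'$, where $\xi=g_i/\sigma$. The vector $\mathbf g'$ is independent of ξ and has variances at most $\sigma^2$. By (10), with probability at least $p$ we have both $\xi\ge3\lambda$ and $\|\mathbf g'\|_\infty\le\sigma\lambda$. In that case, by Cauchy–Schwarz and $\|\mathbf u\|_1\le\gamma$,

$$\xi\sigma=g_i\le\mathbf g^T\mathbf u\le\xi\sqrt{\mathbf u^T\mathbf H^{-1}\mathbf u}+\gamma\sigma\lambda .$$

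Hence $\mathbf u^T\mathbf H^{-1}\mathbf u\ge\sigma^2/4$. The probability of stopping at stage $k$ while $\sigma^2>4e^{10}$ is therefore at most $\delta/(2k^2)$. These bounds sum to less than δ.

*Claim (ii).* Write $\tilde{\mathbf u}=\mathbf W^{-T}\mathbf u$ for outputs and $\tilde{\mathbf H}=\mathbf W^{-T}\mathbf H\mathbf W^{-1}$ for matrices. By Lemma 3, $R(\mathbf u)\le1$ implies $\|\tilde{\mathbf u}\|_2\le\|\tilde{\mathbf u}\|_1\le9\gamma/7<2$. Thus $\operatorname{tr}\tilde{\mathbf G}\le8d$ holds initially and is preserved by (11).

For $j\in S$ we have $\tilde{\mathbf v}^j=\mathbf e_j$, and $\mathcal V$ has at most $n-|S|\le d$ other members. With $\mathbf I_S$ the coordinate projector on $S$, it follows that

$$\tilde{\mathbf H}=\mathbf I_S+\mathbf Q,\qquad \mathbf Q\succeq\tilde{\mathbf G},\qquad\operatorname{tr}\mathbf Q\le12d . \tag{12}$$

Since $(\mathbf h^j)^T\mathbf H\mathbf h^j=\tilde H_{jj}\le1+Q_{jj}$, claim (ii) follows.

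*Termination.* Put $\mathbf J=(\tilde{\mathbf H}+\mathbf I_T)^{-1}$. Then $\mathbf J\preceq\tilde{\mathbf H}^{-1}$, and $\mathbf J\preceq\mathbf I$ by (12). Using $\tilde{\mathbf G}\preceq\tilde{\mathbf H}$,

$$\operatorname{tr}(\mathbf H^{-1}\mathbf G)\le\operatorname{tr}(\mathbf J\tilde{\mathbf G})+\operatorname{tr}\big((\tilde{\mathbf H}^{-1}-\mathbf J)\tilde{\mathbf H}\big)=\operatorname{tr}(\mathbf J\tilde{\mathbf G})+\operatorname{tr}(\mathbf J\mathbf I_T)\le9d .$$

The eigenvalues of $\mathbf H^{-1}\mathbf G$ lie in $[0,1]$, and $1-t\ge e^{-2t}$ on $[0,\frac12]$. So subtracting $\mathbf G/(2d)$ multiplies $\det\mathbf H$ by at least $e^{-9}$. The subtraction can only increase $\mathbf H^{-1}$, so adding $\mathbf u\mathbf u^T$ then multiplies the determinant by at least $1+e^{10}$. Each update thus gains a factor at least $e$.

By (12), $\det\tilde{\mathbf H}\le(\operatorname{tr}\tilde{\mathbf H}/n)^n\le13^n$ at all times. Each sensor has width at most $\sqrt n\|\mathbf A\|_2$, so initially $\mathbf G\succeq(n\kappa)^{-2}\mathbf I$. Hadamard's inequality gives $|\det\mathbf W|\le\gamma^n$, so initially $\det\tilde{\mathbf H}\ge(2n^2\kappa^2)^{-n}$. There are at most $n\log(26n^2\kappa^2)$ updates. ∎

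### 4.2. Extraction of one source

A list drawn from this law may leave some sources uncovered, so it may contain accepted anchors that lead to mixtures. To limit their influence, say that anchors $\mathbf c$ and $\mathbf c'$ *conflict* if $\max_\pm R^*(\mathbf c\pm\mathbf c')\ge2/\gamma$. By (6):

- anchors with a common peak conflict;
- if $\mathbf c$ and $\mathbf c'$ conflict, then $|c_l|+|c'_l|\ge2/\gamma^2$ for some $l$.

As $1+\eta<2/\gamma^2$, anchors that are η-pure for different sources do not conflict.

We also use the theta body of a graph [18, Ch. 9]. It is a set of non-negative vertex weightings, described by a semidefinite program of polynomial size. It contains the indicator of every stable set, and each of its members gives every clique a total weight at most 1.

**Theorem 3** *Let $\gamma<\sqrt2$ and $0<\delta<1$. From widths alone, one can construct a concave contrast $\mathcal C_{\mathbf c}$ such that, with probability at least $1-\delta$, all its local maxima satisfy $D_j\le\rho<1$ for one source $j$. The cost is $n^{O(1/(\delta\eta^2))}$ times a polynomial in $\log\kappa$, plus one semidefinite program of size $n^{O(1/(\delta\eta^2))}$.*

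Proof: Apply Lemma 4 with $\mathcal V=\emptyset$, $d=n$, $q=4/\delta$ and failure probability $\delta/3$. Here $\mathbf h^j=\mathbf e_j$. Draw a list from $\mathcal N(0,\mathbf H^{-1})$. By Lemma 2 with $\tau=\eta/2$, a list of size $n^{O(1/(\delta\eta^2))}$ leaves fewer than $\delta n/4$ sources uncovered, except with a further probability $\delta/3$.

By Lemma 1(i), the conflict graph on the accepted anchors then has a stable set of size at least $3n/4$. Compute a member of the theta body with maximal total weight, which is at least $3n/4$. Draw $\mathbf c$ with probability proportional to its weight.

The anchors having a given peak form a clique. So the probability that $\mathbf c$ has an uncovered peak is at most $(\delta n/4)/(3n/4)=\delta/3$. Otherwise Lemma 1(ii) and (iii) apply. ∎

### 4.3. Separation of all sources

**Theorem 4** *Let $\gamma=1+\varepsilon\le1.05$. From widths alone, at cost polynomial in $n$, $\log\kappa$ and $\log(1/\delta)$, one obtains with probability at least $1-\delta$:*

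*(i) a list covering all sources with $\eta=1/7$, so that Theorem 2 applies;*

*(ii) vectors $\mathbf h^1,\dots,\mathbf h^n$ such that, up to a permutation of the sources, every local maximum of the concave contrast $2(\mathbf h^j)^T\mathbf w-R(\mathbf w)^2$ satisfies*

$$D_j(\mathbf w)\le\frac{\varepsilon}{1-3\varepsilon}. \tag{13}$$

Proof: The value $\eta=1/7$ satisfies (7) and gives $\rho<1/8$. We describe a round that turns a family $\mathcal V$ of defect at most $d$ into one of defect less than $d/2$.

Compute $\mathbf H$ by Lemma 4, take $q=2$, and draw a list from $\mathcal N(0,\mathbf H^{-1})$. By Lemma 3, $\mathbf h^j$ is $\frac18$-pure and $\|\mathbf h^j\|_\infty>0.95$. Any vector within $\tau=0.01$ of it is therefore $\frac17$-pure. By Lemma 2, a list of polynomial size leaves fewer than $d/2$ sources uncovered, with the desired probability.

Choose greedily a maximal set $\mathcal F$ of pairwise non-conflicting accepted anchors. No two share a peak, so $|\mathcal F|\le n$. For each $\mathbf c\in\mathcal F$, take a maximizer of $N_{\mathbf c}$ on $\{R\le1\}$. It has unit width, and these maximizers form the new family.

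Let $j$ be covered by an η-pure anchor $\mathbf a$. This anchor is accepted, so it conflicts with some $\mathbf c\in\mathcal F$, possibly itself. At some index $l$, both $|a_l|$ and $|c_l|$ are then at least $2/\gamma^2-1>0.8$. Purity forces $l=j$. Since $0.8>1-2\eta$, the index $j$ is heavy for $\mathbf c$. By Lemma 1(ii), the output attached to $\mathbf c$ has $D_j\le\rho<1/8$. The new defect is thus less than $d/2$.

Start from $\mathcal V=\emptyset$ and run rounds with $d=n,n/2,n/4,\dots$ as long as $d\ge1$. There are at most $1+\log_2n$ rounds, and we share the failure probability among them. The last list leaves fewer than $d/2<1$ sources uncovered, which proves (i).

The last family consists of exactly $n$ outputs, one for each source, with $D_j\le\rho$. Invert their matrix. By Lemma 3, the columns $\mathbf h^j$ are ρ-pure.

A local maximum $\mathbf w$ of the $j$-th contrast is global and non-zero. By homogeneity it maximizes $(\mathbf h^j)^T\mathbf w/R(\mathbf w)$. Comparing with $\pm\mathbf e_j$ and writing $z=\sum_{l\ne j}|w_l|$, we get

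$$(|w_j|+z)/\gamma\le R(\mathbf w)\le(\mathbf h^j)^T\mathbf w/|h^j_j|\le|w_j|+\rho z .$$

Hence $D_j\le\varepsilon/(1-\gamma\rho)$. Finally, $\gamma\rho=\varepsilon\gamma(\gamma+1)/(1-\gamma^2/7)\le3\varepsilon$. ∎

## 5. SHARPNESS

The next two propositions show that i) the threshold $\sqrt2$ in Corollary 1 and Theorem 3 cannot be reached, and ii) the leading term of (13) cannot be reduced uniformly in $n$. They hold even with full knowledge of the law of $\mathbf x$ and unlimited computation.

**Proposition 1** *Let $n$ be even and $r<1$. For $\sqrt2$-additive sources, even with $\chi=1$, no procedure can guarantee an output satisfying $\min_jD_j\le r$ with probability greater than $\frac4\pi\arctan r$, which is less than 1.*

Proof: Let $\mathbf s$ consist of $n/2$ independent pairs, each uniform on a centred disc of diameter 1. Then $R(\mathbf w)$ is the sum of the Euclidean norms of the pairs of $\mathbf w$. So $\gamma=\sqrt2$ is valid, and $\chi=1$.

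Let $\mathbf A$ rotate every pair by a uniform random angle. The law of $\mathbf x$ does not depend on $\mathbf A$, so the returned $\mathbf b$ is independent of $\mathbf A$. A dominating source must belong to the pair of $\mathbf w$ with strictly largest norm, and $\mathbf b$ determines this pair. The direction of this pair is uniform, and it must lie within $\arctan r$ of one of four half-axes. ∎

**Proposition 2** *Let $n=m+1$, where $m\ge2$ is a power of two, and let $0<\varepsilon\le0.05$. There are $m$ models with $(1+\varepsilon)$-additive sources and the same observation $\mathbf x$, such that no $n$ outputs extract all sources with distortion less than $\varepsilon(1-1/m)$ in every model.*

Proof: Let $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^m$ be the rows of the Sylvester–Hadamard matrix. Index the coordinates by $0,\dots,m$. Put $\mathbf p^k=(1,\varepsilon\boldsymbol\sigma^k/m)$, and let $B$ be the convex hull of all $\pm\mathbf p^k$ and of $\pm\mathbf e_1,\dots,\pm\mathbf e_m$. Take $\mathbf x$ uniform on the polar body of $B$ scaled by $1/2$. The width of $\mathbf b^T\mathbf x$ is then the norm with unit ball $B$.

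In model $k$, the sources are $(\mathbf p^k)^T\mathbf x,x_1,\dots,x_m$. They have unit width because $B\subset[-1,1]^n$. An output $\mathbf b=(b_0,\mathbf b')$ has weights

$$\mathbf w=(b_0,\ \mathbf b'-b_0\,\varepsilon\boldsymbol\sigma^k/m).$$

Distinct Hadamard rows differ in $m/2$ places. So, in these weights, $B$ lies between the $\ell_1$ balls of radii 1 and $1+\varepsilon$, which is (3).

If $D_0<\varepsilon$ in some model, then $\|\mathbf b'\|_1<2\varepsilon|b_0|<|b_0|$. If $D_l<\varepsilon$ in some model, with $l\ge1$, then $|b_l|\ge|w_l|-\varepsilon|b_0|>|b_0|$. Hence, if $n$ outputs succeeded in all models, the same one would extract source 0 in each.

Scale this output so that $b_0=1$. Its distortion in model $k$ is $\|\mathbf b'-\varepsilon\boldsymbol\sigma^k/m\|_1$. In $m-1$ columns of the Hadamard matrix, half of the signs are positive. Each such column contributes at least $\varepsilon/m$ to the average over $k$. This average is thus at least $\varepsilon(1-1/m)$, a contradiction. ∎

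By a union bound, every procedure fails to beat this distortion with probability at least $1/m$ in one of the models.

## 6. DISCUSSION AND CONCLUSION

The absence of mixing maxima established in [1] can be lost under arbitrarily weak noise. It is restored when the variance normalization is replaced by the gain (8). The new contrast only requires widths to add up to a factor $\gamma<\sqrt2$. This constant is optimal and does not depend on the number of sources. For $\gamma\le1.05$, all sources are separated at polynomial cost without whitening, with distortion $\varepsilon+O(\varepsilon^2)$, and the leading term is optimal.

The complexity bounds are theoretical: their exponents are very large, and we have not tried to reduce them. As in the theorems of [1], widths are assumed to be known. The results apply to a finite sample whose own widths satisfy (3), but they do not give a polynomial sample size.

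One gap remains. For $1.05<\gamma<\sqrt2$, we obtain all sources at polynomial cost only when χ is bounded, and otherwise only one source. Whether widths alone give complete separation at polynomial cost in this whole range is open.
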